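# A Short Analysis of Todd's Low Complexity Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the $O(\sqrt n\,t)$ iteration bound for Todd's basic low complexity algorithm for linear programming. The hypotheses are the original ones: a nonempty bounded optimal set, and a strictly feasible starting point whose potential is $O(\sqrt n\,t)$. In place of Ye's analysis of a dual update, we use a first-order optimality condition and an elementary identity. The algorithm is unchanged, and the guaranteed decrease in potential per iteration rises from $0.02$ to $0.035$.

## 1. Introduction

Since Karmarkar's paper [4], two kinds of argument have commonly been used to obtain iteration bounds proportional to $\sqrt n$ for linear programs in $n$ variables:

i) path-following arguments, beginning with Renegar [7], which keep the iterates near the central path (Mehlhorn and Saxena [6] give an elementary account); and

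ii) potential-reduction arguments, such as those of Ye [14], Freund [3] and Kojima, Mizuno and Yoshise [5], which obtain a constant decrease in the primal-dual potential function of Tanabe [10] and Todd and Ye [13] (see the survey [12]).

Todd [11] showed that a very plain primal method attains such a bound. Each step has fixed scaled length and follows either the affine-scaling direction of Dikin [2] or the constant-cost centering direction used by Barnes, Chopra and Jensen [1]. No dual solution or lower bound is maintained. In contrast, the later primal affine-scaling method of Renegar and Sondjaja [8] uses dual solutions to choose its step lengths.

Todd's proof is of the second kind. It pairs the iterate $x$ with the dual slack $s(x)$ that minimizes the potential, and its main task is to show that the projected primal gradient at this pair is large. This is done by contradiction. From a small gradient one constructs another dual slack and estimates its duality gap. A lemma of Ye [14] shows that the new slack is well centered, and the argument of Ye's Theorem 1 shows that it has smaller potential. The resulting bound is then used for a range of potential parameters to determine a sign, and a comparison of angles completes the affine-scaling case. We are not aware of a later simplification of this proof.

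In this paper we use the minimality of $s(x)$ only by setting a derivative equal to zero. This gives an explicit feasible direction along which the cost decreases and the potential has slope at most $-1/\sqrt2$. One inner product with that direction settles the affine-scaling case. The dual update, its gap, centrality and potential estimates, the range of parameters and the comparison of angles all disappear.

Several ingredients are borrowed. The idea of minimizing over the dual slack and the treatment of the centering step are Todd's. He also remarks, without using the fact, that $s(x)$ lies on the dual central path; our optimality condition expresses the same fact. The logarithmic estimate in Lemma 2 is standard and goes back to [4]. The inequality in Lemma 1 is a close relative of one in [5], as we explain at the end, although our proof of it is different. From the literature we assume only weak duality and a theorem of the alternative.

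Section 2 states the algorithm, and section 3 contains the whole proof. Section 4 gives some by-products that the proof does not need.

## 2. The basic algorithm

Let $A$ be an $m\times n$ matrix. The problem is

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

and $v(P)$ is its optimal value. As in [11], we assume that the optimal set is nonempty and bounded, and that we are given a point $x^0$ of

$$F_+(P):=\{x: Ax=b,\ x>0\}.$$

If $c$ is in the row space of $A$, every feasible point is optimal and no iteration is needed. We set this case aside from now on.

Given $x^k\in F_+(P)$, put $X_k:=\operatorname{diag}(x^k)$. Let $e$ be the vector of ones and $\Pi$ the orthogonal projection onto the null space of $AX_k$. Define

$$c_P:=\Pi X_kc,\qquad e_P:=\Pi e,\qquad d_\beta:=e_P-\beta c_P\quad(\beta\in\mathbb R).$$

Since $c$ is outside the row space of $A$, we have $c_P\neq0$. The unit *affine-scaling direction* is

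$$f:=-c_P/\|c_P\|,$$

and the *constant-cost centering direction* is $d_\alpha$, where $\alpha:=c_P^Te/\|c_P\|^2$. All norms are Euclidean. The choice of $\alpha$ gives

$$f^Td_\alpha=0. \tag{1}$$

Todd's algorithm selects a unit vector $d$ by the following rule.

**Case 1:** if $\|d_\alpha\|\ge0.3$, take $d:=d_\alpha/\|d_\alpha\|$.

**Case 2:** if $\|d_\alpha\|<0.3$, take $d:=f$.

The next iterate is

$$x^{k+1}:=X_k(e+0.2\,d). \tag{2}$$

It belongs to $F_+(P)$ because $AX_kd=0$ and $\|d\|=1$. A step along $f$ always lowers the cost strictly, so no point of $F_+(P)$ is optimal.

## 3. Analysis

The strictly feasible dual slacks form the set

$$F_+(D):=\{s>0:\ s=c-A^Ty\text{ for some }y\}.$$

By a theorem of the alternative [9, §7.8], this set is empty only if some nonzero $z\ge0$ satisfies $Az=0$ and $c^Tz\le0$. Our assumption on the optimal set excludes such a $z$. For $x\in F_+(P)$ and $s=c-A^Ty\in F_+(D)$, weak duality gives

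$$x^Ts=c^Tx-b^Ty\ \ge\ c^Tx-v(P)>0. \tag{3}$$

With $q:=n+\sqrt n$, the primal-dual potential function is

$$\phi(x,s):=q\ln(x^Ts)-\sum_j\ln(x_js_j)-n\ln n\ \ge\ \sqrt n\,\ln(x^Ts), \tag{4}$$

where the bound is the arithmetic-geometric mean inequality. (The first line of formula (14) in [11] prints the constant as $-\ln n$, while its second line corresponds to $-n\ln n$. The printed constant only increases $\phi$ and leaves its differences unchanged, so our theorem covers both readings.)

Following Todd, we measure progress by

$$\psi(x):=\min\{\phi(x,s):s\in F_+(D)\}.$$

**Proposition 1.** *For every $x\in F_+(P)$, this minimum is attained.*

*Proof.* Write

$$\phi(x,s)+n\ln n=\sqrt n\,\ln(x^Ts)+\sum_j\ln\frac{x^Ts}{x_js_j}.$$

The first term on the right is bounded below by (3), and the others are nonnegative. On a nonempty sublevel set of $\phi(x,\cdot)$, every term is therefore bounded above. Hence there is an $M>0$ such that $(c^Tx-v(P))/M\le x_js_j\le M$ on that set for all $j$. These bounds define a compact subset of $F_+(D)$, on which $\phi(x,\cdot)$ is continuous. ∎

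Let $s(x)$ denote a minimizer, so that $\psi(x)=\phi(x,s(x))$. Any minimizer will serve; section 4 shows that there is only one.

Now fix an iteration $k$. Replacing $(A,c,x,s)$ by $(AX_k,\,X_kc,\,X_k^{-1}x,\,X_ks)$ preserves feasibility, the products $x_js_j$ and the direction $d$. We may therefore assume that $x^k=e$. Put $s:=s(e)$ and

$$\delta:=\frac{q}{e^Ts},\qquad u:=\delta s,\qquad g:=e-u,\qquad r:=u^{-1}-e,$$

where inverses of vectors are taken componentwise. Here $g=-\nabla_x\phi(e,s)$, and $r$ is the direction announced in the introduction. Since $e^Tu=q$ and $s-c$ is in the row space of $A$,

$$e^Tg=u^Tr=-\sqrt n,\qquad \Pi u=\delta c_P. \tag{5}$$

**Lemma 1.** *We have $Ar=0$, $\ f^Tr>0$, and $g^Tr\ge\|r\|/\sqrt2$.*

*Proof.* The function $y\mapsto\phi(e,c-A^Ty)$ has an open domain, so its gradient vanishes at a minimizer:

$$0=A(s^{-1}-\delta e)=\delta Ar.$$

Thus $Ar=0$. By (5), $\delta c_P^Tr=u^Tr<0$, and so $f^Tr>0$.

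For the last claim, put $\omega:=g^Tr$ and observe that

$$r_j-g_j=\frac{(1-u_j)^2}{u_j}=g_jr_j. \tag{6}$$

The vector $r-g$ thus has nonnegative components with sum $\omega$, whence $\|r-g\|\le\omega$. Also $\|g\|\ge1$, by $e^Tg=-\sqrt n$ and the Cauchy-Schwarz inequality. Therefore

$$\|r\|^2=\|r-g\|^2+2\omega-\|g\|^2\ \le\ \omega^2+2\omega-1\ \le\ 2\omega^2,$$

the last step being $(\omega-1)^2\ge0$. ∎

**Lemma 2.** *If $Ad=0$ and $\|d\|=1$, then*

$$\phi(e+0.2\,d,s)\le\phi(e,s)-0.2\,g^Td+0.025.$$

*Proof.* The change in $\phi$ equals

$$q\ln\bigl(1+0.2\,u^Td/q\bigr)-\sum_j\ln(1+0.2\,d_j).$$

The first term is at most $0.2\,u^Td$. For $|a|\le0.2$, the power series of the logarithm gives

$$-\ln(1+a)\le-a+\frac{a^2}{2(1-|a|)}\le-a+\frac{a^2}{1.6}.$$

So the remaining terms contribute at most $-0.2\,e^Td+0.04/1.6$. ∎

It remains to bound $g^Td$ for the direction chosen by the algorithm. By (5),

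$$\Pi g=e_P-\delta c_P=d_\alpha+\sigma f,\qquad\text{where }\sigma:=(\delta-\alpha)\|c_P\|, \tag{7}$$

and the summands $d_\alpha$ and $\sigma f$ are orthogonal by (1).

In Case 1, this gives $g^Td=\|d_\alpha\|\ge0.3$.

In Case 2, it gives $g^Td=\sigma$. Take the inner product of (7) with $r$. By Lemma 1 and $\|d_\alpha\|<0.3$,

$$\sigma\,f^Tr=g^Tr-d_\alpha^Tr\ \ge\ (0.7-0.3)\|r\|.$$

Since $0<f^Tr\le\|r\|$, we obtain $\sigma\ge0.4$.

In both cases $g^Td\ge0.3$, and Lemma 2 yields

$$\psi(e+0.2\,d)\le\phi(e+0.2\,d,s)\le\psi(e)-0.06+0.025=\psi(e)-0.035.$$

Return now to the original variables and add these decreases. By (3) and (4), for any $s^0\in F_+(D)$,

$$\sqrt n\,\ln\bigl(c^Tx^k-v(P)\bigr)\le\psi(x^k)\le\phi(x^0,s^0)-0.035\,k.$$

This proves Theorem 1 of [11], with $0.035$ in place of $0.02$:

**Theorem 1.** *Suppose that $(P)$ has a nonempty bounded optimal set, that $x^0\in F_+(P)$, and that $c$ is not in the row space of $A$ (otherwise $x^0$ is already optimal). Then the iterates (2) satisfy*

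$$\phi(x^{k+1},s(x^{k+1}))\le\phi(x^k,s(x^k))-0.035\qquad\text{for all }k\ge0.$$

*For every $s^0\in F_+(D)$ and $t>0$, we have $c^Tx^k-v(P)\le2^{-t}$ whenever*

$$k\ \ge\ \frac{\phi(x^0,s^0)+\sqrt n\,t\ln2}{0.035}.$$

*In particular, $O(\sqrt n\,t)$ iterations suffice if $\phi(x^0,s^0)=O(\sqrt n\,t)$ for some $s^0\in F_+(D)$.*

## 4. Refinements

Two auxiliary results of [11] were not needed above, but both follow quickly from Lemma 1. We keep the scaling in which the current point is $e$.

The first is the uniqueness of $s(e)$. Let $s'$ be another minimizer, with corresponding $\delta',u',r'$, and put $\tau:=\delta/\delta'$. From (5) and $Ar=Ar'=0$ we get $u^Tr'=-\tau\sqrt n$ and $(u')^Tr=-\sqrt n/\tau$. Adding these equations and using $e^Tu=e^Tu'=q$ gives

$$\sum_j\Bigl(\frac{u_j}{u'_j}+\frac{u'_j}{u_j}-2\Bigr)+\sqrt n\,\Bigl(\tau+\frac1\tau-2\Bigr)=0.$$

Each bracket is nonnegative and must therefore vanish. So $u=u'$ and $\delta=\delta'$, which means $s=s'$.

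The second is Lemma 1 of [11], which states that $\|d_\beta\|\ge0.4$ for every $\beta\ge\delta$. Todd also uses it to justify the lower bounds in his first variant. For such $\beta$, our Lemma 1 gives

$$d_\beta^Tr=g^Tr+(\beta-\delta)\|c_P\|\,f^Tr\ge\|r\|/\sqrt2.$$

As $r\ne0$, it follows that $\|d_\beta\|\ge1/\sqrt2$.

We end with the connection to Kojima, Mizuno and Yoshise [5]. In our notation, the estimate behind their primal-dual method says that, if $u>0$ and $e^Tu=n+\sqrt n$, then

$$\omega=\sum_j\frac{(1-u_j)^2}{u_j}\ \ge\ \frac{3}{4\min_ju_j}.$$

Since $\|r\|^2\le\omega/\min_ju_j$, their estimate would give the inequality of Lemma 1 with the better constant $\sqrt3/2$. We have used (6) because it is quicker to prove from scratch, and any constant of at least $0.6$ suffices for Theorem 1.
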